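# SHARP CONDITIONS FOR THE DIFFUSION LIMIT OF A TWO-ACTION LEARNING AUTOMATON, WITH SMALL ADJUSTMENT RATE AND ARBITRARY TRUNCATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Huang proved that a learning automaton for telephone routing has a Gauss–Markov limit as the adjustment rate tends to zero, provided that fixed barriers keep the action probability away from 0 and 1. We remove that restriction for two-action reward–inaction schemes in a finite, irreducible Markov environment which depends on the algorithm. The averaged dynamics are assumed to have one nondegenerate stable interior equilibrium and repelling end points. The barriers may approach the end points at any speed, or be absent. Uniformly over all times, the probabilities of being near the equilibrium or near either end point are asymptotically those of a three-state Markov chain, whose rates are computed together with their prefactors. This gives a necessary and sufficient condition, on the barriers and the observation time, for the Gauss–Markov limit to hold after the initial transient. It also gives the lifetime of the untruncated algorithm.

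## I. INTRODUCTION

Kushner and Huang [1] analyzed recursions of the form

$$y_{n+1}=\big[y_n+\varepsilon\alpha(y_n)J_{1n}+\varepsilon\beta(y_n)J_{2n}\big]_{y_\ell}^{y_u}.\tag{1.1}$$

Here $y_n$ is the probability of taking the first of two actions, $J_{in}$ indicates that action $i$ was taken and rewarded, and the bracket denotes truncation to $[y_\ell,y_u]$. The rewards depend on a Markov environment which is itself driven by the actions. Their example is the routing automaton of [2]. Let $\bar y$ be the stable equilibrium of the averaged dynamics. Theorem 5 of [1] says that, for fixed barriers $0<y_\ell<\bar y<y_u<1$ and large enough $n_\varepsilon$, the interpolation of $(y_n-\bar y)/\sqrt\varepsilon$ started at time $n_\varepsilon$ has a Gauss–Markov limit.

Such limit theorems are now available for general state-dependent noise [3]. Recent work supplies Wasserstein rates [4], [5], strong approximation of paths [6], and bias expansions [7], for algorithms with a globally attracting equilibrium. In (1.1), however, it is the barriers which make $\bar y$ globally attracting. Without them 0 and 1 are absorbing, and the scheme can lock onto one action, as is well known for constant reward probabilities [8], [9]. So one must ask how low the barriers can be, how long the approximation lasts, and what replaces it when it fails.

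We answer these questions under assumptions (A1)–(A3) of Section III. These require a finite irreducible environment, smooth data, a single nondegenerate stable interior equilibrium, repelling end points, and an initial value away from the end points. Put $\ell_0=y_\ell$ and $\ell_1=1-y_u$. These numbers may depend on $\varepsilon$ and may be zero. We compute rates

$$\kappa_i=C_i\sqrt\varepsilon\,e^{-V(i)/\varepsilon},\qquad \eta_i=C_i'\,\ell_i,\qquad i=0,1,$$

for escape to the end point $i$ and for return from it. Theorem 9 shows that the three-state chain with these rates gives the location of $y_n$, with an error tending to zero *uniformly in all $n$*. Theorem 10 shows that, after the initial transient, the Gauss–Markov limit holds **if and only if**

$$\kappa_i\min(n_\varepsilon,\,1/\ell_i)\to0,\qquad i=0,1.\tag{1.2}$$

It also gives the exact length of the transient, for a fixed initial value other than $\bar y$ and strictly between the barriers. Fixed barriers satisfy (1.2) for every $n_\varepsilon$, which is the case treated in [1]. In fact the barriers can be exponentially small, and the critical height is of order $\kappa_i$.

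The closest work on escape is as follows. Large deviation theory gives exit times on the logarithmic scale for fully coupled Markov noise [10]. Prefactors were proved for birth and death processes in [11]. They have been computed by formal WKB expansions for population models [12] and for processes with fast switching [13]. We know of no earlier proof of the prefactor for (1.1), and no earlier form of the barrier threshold or of the approximation uniform in time.

Several ideas are borrowed. The perturbed test functions come from [1], the exponential ansatz and its transport equation from the WKB literature, and the use of exponential sub- and superharmonic functions from [8]. Reduction to a finite chain is a standard way to describe metastability [14].

Section II lists the quoted results, and Section III gives the model. The rates are defined in Section IV. Sections V and VI locate the process, Section VII computes the flow to and from the end points, and Section VIII contains the main theorems.

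## II. SOME BACKGROUND MATERIAL

The space $D[0,\infty)$ has the Skorokhod topology, and $\Rightarrow$ denotes weak convergence. We write $\mathbf 1$ for the column of ones and $\mathrm{Id}$ for the identity matrix. "Smooth" means $C^\infty$. The positive constants $c,C$ do not depend on $\varepsilon$ and may change from line to line. The number $\varepsilon$ is always small. The following facts are standard.

**Theorem 1.** *(a) (Perron–Frobenius; Kingman [15].) Let $M$ be an irreducible nonnegative matrix depending smoothly on a parameter. Its spectral radius is an algebraically simple eigenvalue, with positive right and left eigenvectors $r,\pi$. All three can be taken smooth in the parameter. If the eigenvalue is 1 and $\pi f=0$, then $(M-\mathrm{Id})z=f$ has a unique solution with $\pi z=0$, and $z$ is smooth if $f$ is. If the entries of $M$ are nonnegative combinations of exponentials in $p$, then the logarithm of the spectral radius is convex in $p$.*

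*(b) ([16, Theorem 7.1.4].) Let $\xi^\varepsilon_k$ be uniformly bounded martingale differences. Suppose that, for each $t$, the sum of their conditional variances over $k\le t/\varepsilon$, multiplied by $\varepsilon$, tends to $\sigma^2t$ in probability. Then $\sqrt\varepsilon\sum_{k\le t/\varepsilon}\xi_k^\varepsilon\Rightarrow\sigma B(t)$ in $D[0,\infty)$, where $B$ is a standard Brownian motion.*

## III. THE AUTOMATA PROBLEM

**The problem formulation.** The environment $X_n$ takes values in a finite set $Z$. Given the past and $(y_n,X_n)=(y,x)$, action 1 is taken with probability $y$ and action 2 with probability $1-y$. Under action $i$, the environment moves to $x'$ with a reward with probability $R_i(y;x,x')$, and without a reward with probability $Q_i(y;x,x')$. Then (1.1) is applied, with

$$\alpha(y)=(1-y)\alpha_0(y),\qquad \beta(y)=-y\beta_0(y).$$

The linear scheme of [1] has $\alpha_0=\beta_0=1$.

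A step has three possible outcomes: no reward, a reward for action 1, or a reward for action 2. The corresponding matrices and increments are

$$P_0=yQ_1+(1-y)Q_2,\quad P_1=yR_1,\quad P_2=(1-y)R_2;\qquad \Delta_0=0,\quad\Delta_1=\alpha,\quad\Delta_2=\beta .$$

Put $\theta(y)=y(1-y)$. We will often use

$$P_j(y)\,|\Delta_j(y)|=O(\theta(y)),\qquad j=0,1,2.\tag{3.1}$$

When $y$ is frozen, the environment has transition matrix $P(y)=P_0+P_1+P_2$. Let $\pi(y)$ be its invariant law. The averaged drift is

$$F=\theta d,\qquad d=d_1-d_2,\qquad d_1=\alpha_0\,\pi R_1\mathbf 1,\quad d_2=\beta_0\,\pi R_2\mathbf 1 .$$

**Some assumptions.**

**(A1)** $R_i,Q_i,\alpha_0,\beta_0$ are smooth on $[0,1]$, and $\alpha_0,\beta_0>0$. For each $y\in[0,1]$ and $i=1,2$, the stochastic matrix $R_i(y)+Q_i(y)$ is irreducible and $R_i(y)\neq0$.

**(A2)** For some $\bar y\in(0,1)$, we have $d>0$ on $[0,\bar y)$, $d<0$ on $(\bar y,1]$, and $d'(\bar y)<0$.

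**(A3)** The barriers $y_\ell,y_u\in[0,1]$ may depend on $\varepsilon$, with $\limsup y_\ell<\bar y<\liminf y_u$. The initial value $y_0\in[y_\ell,y_u]$ lies in a fixed compact subset of $(0,1)$.

These are assumed throughout. Fix a compact interval $I\subset(0,1)$ whose interior contains $\bar y$ and the set in (A3).

**The routing network.** In the model of [1], route $i$ has $N_i$ lines, and $X_n$ records the numbers of busy lines. In one step, each call on route $i$ ends independently with probability $\lambda_i\in(0,1)$. Then a call arrives with probability $\mu\in(0,1)$. Action $i$ offers it to route $i$ and is rewarded if that route has a free line. Otherwise the call overflows to the other route, or is lost if both are full.

Under either action the network can empty, then fill completely, then pass to any state. So (A1) holds. Our $F$ is the function in [1, (3.6)], and (A2) follows from the properties asserted or assumed there. We keep (A2) as a hypothesis.

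It is easy to check when $\lambda_1=\lambda_2$. Number the calls in progress, with those on route 1 first. Run the network at frozen values $y<y'$ with the same terminations, arrivals and uniform routing variables. The totals always agree, and the $y'$-network has at least as many calls on route 1. From the empty state, with probability at least $cy^{N_1-1}(y'-y)$, route 1 is full after $N_1$ steps in the $y'$-network only. Hence $d'<0$ on $(0,1)$, and (A2) reduces to $d(0)>0>d(1)$. For identical routes this holds by symmetry.

**Some definitions.** Functions of $(y,x)$ are regarded as column vectors indexed by $x$. Let $\mathcal P$ be the transition operator of $(y_n,X_n)$, and let

$$\mathcal P^\circ f(y)=\sum_jP_j(y)\,f(y+\varepsilon\Delta_j(y))$$

be the operator without truncation. Define

$$\gamma=-F'(\bar y)>0,\qquad N_\varepsilon=\frac{\log(1/\varepsilon)}{2\gamma\varepsilon},\qquad U_n=\frac{y_n-\bar y}{\sqrt\varepsilon},\qquad \tilde U_n(t)=U_{n+\lfloor t/\varepsilon\rfloor}.$$

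We also use the coordinate $u=(y-\bar y)/\sqrt\varepsilon$, and write $\langle u\rangle=(1+u^2)^{1/2}$. The limit diffusion is

$$du=-\gamma u\,dt+\sigma\,dB,\tag{3.2}$$

where $\sigma^2$ is defined below. Its stationary solution is $u^*(\cdot)$, and $\varphi$ is the density of $u^*(0)$, which is normal with variance $\sigma^2/2\gamma$.

## IV. SOME PRELIMINARY RESULTS

Let $e^{H(y,p)}$ be the spectral radius of

$$M(y,p)=\sum_je^{p\Delta_j(y)}P_j(y).$$

Let $r(y,p)$ and $\pi(y,p)$ be the right and left eigenvectors, normalized by $\pi(y)r(y,p)=\pi(y,p)r(y,p)=1$. When $p=0$, $y=0$ or $y=1$, we have $M=P$, and so $H=0$ and $r=\mathbf 1$.

Put $\chi(y)=r_p(y,0)$, so that $\pi\chi=0$. Differentiating $Mr=e^Hr$ at $p=0$ gives

$$H_p=F,\qquad (P-\mathrm{Id})\chi+M_p\mathbf 1=F\mathbf 1,\qquad H_{pp}=\pi[M_{pp}\mathbf 1+2M_p\chi]-F^2.\tag{4.1}$$

For a step of the frozen chain from $X$ to $X'$, with increment $\Delta$, define

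$$\xi=\Delta+\chi(y,X')-\chi(y,X)-F(y).\tag{4.2}$$

By (4.1), $\xi$ has conditional mean zero, and its stationary variance is $H_{pp}(y,0)$. Set $\sigma^2=H_{pp}(\bar y,0)$. This is the asymptotic variance of the sums of the frozen increments, as in [1, (6.5)].

**Theorem 2.** *We have $\sigma^2>0$ and $H(y,p)=\theta(y)\,p\,h(y,p)$, where $h$ is smooth and $h_p>0$ on $[0,1]\times\mathbb R$. For each $y$, $h(y,\cdot)$ has exactly one zero $p(y)$. The function $p(y)/(y-\bar y)$ is smooth and positive on $[0,1]$, and $p'(\bar y)=2\gamma/\sigma^2$.*

*Proof.* The factorization holds because $H$ is smooth and vanishes on the three lines named above. By (4.1), $h(y,0)=d(y)$.

Let $0<y<1$. By (A1), there is a closed path in $Z$ which uses only action 1 and contains a reward. The sum of the increments along it is positive. Similarly, there is a closed path with a negative sum. If $\xi$ vanished identically, every closed path would have mean increment $F(y)$. Thus $H_{pp}(y,0)>0$, and by convexity

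$$\theta h_p(y,p)=\int_0^1tH_{pp}(y,tp)\,dt>0.$$

The same two paths show that $H(y,p)\to\infty$ as $p\to\pm\infty$. So $h(y,\cdot)$ takes both signs.

At the end points, the identity $(e^H-1)\pi(y,p)\mathbf 1=\pi(y,p)(M-P)\mathbf 1$ gives

$$h(0,p)=d_1(0)\frac{e^{p\alpha_0(0)}-1}{p\alpha_0(0)}-d_2(0),\qquad h(1,p)=d_1(1)-d_2(1)\frac{1-e^{-p\beta_0(1)}}{p\beta_0(1)} .$$

Both functions have positive derivative and take both signs. The remaining assertions follow from the implicit function theorem, (A2), and $\theta(\bar y)h_p(\bar y,0)=\sigma^2/2$. Q.E.D.

**The rates.** A hat denotes evaluation at $(y,p(y))$, and a prime denotes the total derivative in $y$. Thus $\hat M\hat r=\hat r$. Define

$$V(y)=\int_{\bar y}^yp(t)\,dt,\qquad v=\hat\pi\hat M_p\hat r,\qquad b=\hat\pi\big[\hat M_p\hat r'+\tfrac12p'\hat M_{pp}\hat r\big].$$

The function $V$ is strictly monotone on each side of $\bar y$ and is comparable to $(y-\bar y)^2$. Since $v=\hat H_p=\theta p\hat h_p$, we can write

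$$v=\gamma\,(y-\bar y)\,\omega(y),$$

where $\omega/\theta$ is smooth and positive on $[0,1]$ and $\omega(\bar y)=1$. By (3.1), $b/\theta$ is smooth. Also $\hat r'(\bar y)=p'(\bar y)\chi(\bar y)$, so (4.1) gives $b(\bar y)=p'(\bar y)\sigma^2/2=\gamma$. Hence

$$L(y)=\exp\Big(-\int_{\bar y}^y\Big[\frac{b(t)}{v(t)}-\frac1{t-\bar y}\Big]dt\Big)$$

is smooth and positive on $[0,1]$, and $vL'+bL=\gamma\omega L$. The rates are

$$\kappa_i=\frac{\gamma\,\varphi(0)\,|i-\bar y|}{L(i)}\sqrt\varepsilon\,e^{-V(i)/\varepsilon},\qquad \eta_0=|p(0)|\,d_2(0)\,\ell_0,\qquad \eta_1=p(1)\,d_1(1)\,\ell_1.\tag{4.3}$$

**The three-state chain.** Consider the continuous-time chain on $\{0,*,1\}$ which starts at $*$, jumps from $*$ to $i$ at rate $\kappa_i$, and jumps back at rate $\eta_i$. Let $(\Pi_0(t),\Pi_*(t),\Pi_1(t))$ be its law. Put $\mathcal K_i(t)=\kappa_ie^{-\eta_it}$ and $\mathcal K=\mathcal K_0+\mathcal K_1$. With convolution on $[0,\infty)$,

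$$\Pi_i=\mathcal K_i*\Pi_*,\qquad \Pi_*+\mathcal K*\Pi_*=1.\tag{4.4}$$

The four rates can be of very different sizes. The next theorem shows that (4.4) is stable regardless of these sizes.

**Theorem 3.** *(a) If $w$ is bounded and measurable and $|w+\mathcal K*w-1|\le\delta$ on $[0,\infty)$, then $|w-\Pi_*|\le3\delta$ and $|\mathcal K_i*w-\Pi_i|\le2\delta$.*

*(b) $\tfrac12\Pi_*(t)\,\kappa_i\min(t,1/\eta_i)\le\Pi_i(t)\le\kappa_i\min(t,1/\eta_i)$.*

*Proof.* The pair $(\Pi_0',\Pi_1')$ solves a linear system with matrix

$$-\begin{pmatrix}\kappa_0+\eta_0&\kappa_0\\ \kappa_1&\kappa_1+\eta_1\end{pmatrix},$$

whose eigenvalues are real. So each of $\Pi_0',\Pi_1',\Pi_*'$ changes sign at most once, and has $L^1$ norm at most 2.

Differentiating (4.4) gives $\Pi_i'=\mathcal K_i+\mathcal K_i*\Pi_*'$ and $\Pi_*'+\mathcal K+\mathcal K*\Pi_*'=0$. Let $e=w+\mathcal K*w-1$. By uniqueness for the Volterra equation,

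$$w-\Pi_*=e+\Pi_*'*e,\qquad \mathcal K_i*w-\Pi_i=\Pi_i'*e .$$

This proves (a).

If $\eta_0,\eta_1>0$, the chain is reversible. Then $\Pi_*$ is a nonnegative combination of nonincreasing exponentials, and so is nonincreasing. By continuity this remains true when an $\eta_i$ is zero. Now (b) follows from the first equation in (4.4). Q.E.D.

## V. TIGHTNESS AND WEAK CONVERGENCE, $n$ POLYNOMIAL IN $1/\varepsilon$

In this section the initial state is any state with $y_0\in[y_\ell,y_u]$ which meets the stated conditions. Define

$$W(y)=e^{V(y)/2\varepsilon}\,r\big(y,p(y)/2\big).$$

**Theorem 4.** *There is a $K_0\ge1$ such that, on $[y_\ell,y_u]$,*

$$\mathcal PW\le\big(1-c\,\theta(y)(y-\bar y)^2\big)W\ \text{ if }|u|>K_0,\qquad \mathcal PW\le W+C\varepsilon\ \text{ always}.\tag{5.1}$$

*Let $I_1,I_2\subset(0,1)$ be compact intervals with $\bar y\in I_1\subset\operatorname{int}I_2$, and let $\tau$ be the exit time from $I_2$. Then, for $y_0\in I_1$,*

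$$\mathbb P(\tau\le n)\le C(n+1)e^{-c/\varepsilon}.\tag{5.2}$$

*Proof.* Taylor's formula and (3.1) give

$$\mathcal P^\circ W=\big(e^{H(y,p(y)/2)}+O(\varepsilon\theta)\big)W.$$

By Theorem 2, $H(y,p(y)/2)\le-c\,\theta(y)(y-\bar y)^2$. On $[0,y_\ell]\cup[y_u,1]$, the derivative $\partial_y\log W=p/2\varepsilon+O(1)$ has the sign of $y-\bar y$. So truncation lowers $W$, and $\mathcal PW\le\mathcal P^\circ W$. Since $W$ is bounded when $u$ is bounded, (5.1) follows.

Call $\{|u|\le K_0\}$ the *core*. Until the core is reached, $W(y_n,X_n)$ is a supermartingale, and $y_n$ stays on one side of $\bar y$. By the strict monotonicity of $V$ on that side, the probability of leaving $I_2$ first is $O(e^{-c/\varepsilon})$. Starting from the core, apply optional stopping to the supermartingale $W(y_n,X_n)-C\varepsilon n$, and use $W\ge ce^{c/\varepsilon}$ outside $I_2$. This gives (5.2). Q.E.D.

**Theorem 5.** *Fix $k>1$ and a compact interval $I_1\subset(0,1)$. Uniformly for $y_0\in I_1$, the following hold.*

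*(a) For $n\le\varepsilon^{-k}$, $\ \mathbb P(|U_n|>K)\le CK^{-2}\big(1+e^{-2\gamma\varepsilon(n-N_\varepsilon)}\big)+o(1)$.*

*(b) If $U_0\to u_0$, then $\tilde U_0(\cdot)$ converges weakly to the solution of (3.2) starting at $u_0$.*

*(c) If $n_\varepsilon\le\varepsilon^{-k}$ and $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, then $\tilde U_{n_\varepsilon}\Rightarrow u^*$.*

*Conversely, let $y_0\ne\bar y$ be fixed, with $\limsup y_\ell<y_0<\liminf y_u$. If $\tilde U_{n_\varepsilon}\Rightarrow u^*$, then $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$.*

*Proof. Part 1.* We may suppose that $\bar y\in I_1$. Take $I_2$ and $\tau$ as in Theorem 4, and put

$$\Theta(y)=(y-\bar y)\exp\int_{\bar y}^y\Big[-\frac{\gamma}{F(t)}-\frac1{t-\bar y}\Big]dt .$$

This function is smooth on $(0,1)$, with $\Theta'>0$, $\Theta'(\bar y)=1$ and $F\Theta'=-\gamma\Theta$. For $j=1,2$, let $f_j=\Theta^j\mathbf 1+\varepsilon(\Theta^j)'\chi$. By (4.1),

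$$\mathcal P^\circ f_j=(1-j\gamma\varepsilon)f_j+O(\varepsilon^2)\quad\text{on }I_2.\tag{5.3}$$

As with $W$, truncation lowers $f_2$. Also $f_2>0$ at the exit time. Iterating (5.3) gives

$$\mathbb E[f_2(y_n,X_n);\tau>n]\le Ce^{-2\gamma\varepsilon n}+C\varepsilon.$$

Since $f_2\ge c(y-\bar y)^2-C\varepsilon$ on $I_2$, assertion (a) follows from (5.2).

*Part 2.* For (b), fix $T$. By (5.2), with probability tending to one there is no truncation before time $T/\varepsilon$. Let $\xi_{j+1}$ be the variable (4.2) for step $j$, with $y=y_j$. These are bounded martingale differences. The $\chi$-terms telescope up to $O(\varepsilon)$ per step, so that

$$U_n=U_0+\sqrt\varepsilon\sum_{j<n}F(y_j)+\sqrt\varepsilon\sum_{j\le n}\xi_j+O(\sqrt\varepsilon),\qquad n\le T/\varepsilon.\tag{5.4}$$

By the inequalities of Doob and Gronwall, $\max_{n\le T/\varepsilon}|U_n|$ is bounded in probability. So we may replace $\sqrt\varepsilon F(y_j)$ by $-\gamma\varepsilon U_j$ in (5.4).

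The conditional variance of $\xi_{j+1}$ is a smooth function of $(y_j,X_j)$. By Theorem 1(a), at $y=\bar y$ it equals $\sigma^2\mathbf 1+(P(\bar y)-\mathrm{Id})z$ for some vector $z$. Hence it equals

$$\sigma^2+\mathbb E[z(X_{j+1})-z(X_j)\mid y_j,X_j]+O(|y_j-\bar y|).$$

The sum of the middle terms is a telescoping sum plus a martingale of size $O(\varepsilon^{-1/2})$. Thus Theorem 1(b) applies, and (b) follows from the continuity of the solution map of the linear equation (5.4).

For (c), apply (a) at time $n_\varepsilon-\lfloor T/\varepsilon\rfloor$. This gives tightness with bounds independent of $T$. Then apply (b) and the Markov property, and let $T\to\infty$. Arbitrary sequences of initial states are allowed, so the convergence is uniform.

*Part 3.* For the converse, suppose that $\varepsilon(n_\varepsilon-N_\varepsilon)$ is bounded above along a subsequence. Choose $I_2$ so that there is no truncation before $\tau$, and write $n=n_\varepsilon$. By (5.2) and (5.3),

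$$\mathbb E[\Theta(y_n)^j;\tau>n]=(1-j\gamma\varepsilon)^n\Theta(y_0)^j+O(\varepsilon),\qquad j=1,2.$$

Hence $\Theta(y_n)1\{\tau>n\}/\sqrt\varepsilon$ has bounded variance, and its mean is bounded away from zero. It cannot converge weakly to a centered normal law. But it would do so if $\tilde U_{n_\varepsilon}\Rightarrow u^*$. Q.E.D.

## VI. LOCALIZATION, ALL $n$

It is enough to prove the limit statements below along a subsequence of any given sequence $\varepsilon\to0$. So in Sections VI and VII we suppose that, for a fixed integer $k_*\ge3$, each barrier is of one of two kinds:

- *high*, meaning that $\ell_i>\varepsilon^{k_*}$;
- *low*, meaning that $\ell_i=O(\varepsilon^k)$ for every $k$.

Define

$$y_*=\varepsilon^{k_*},\qquad m=\lceil\varepsilon^{-k_*-2}\rceil,\qquad T_0=[0,y_*],\qquad T_1=[1-y_*,1],$$

$$w(n)=\mathbb P(y_n\in I),\qquad w_i(n)=\mathbb P(y_n\in T_i).$$

If barrier $i$ is high, then $T_i$ is never visited.

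**Theorem 6.** *Uniformly in $n\ge0$, $w(n)+w_0(n)+w_1(n)\to1$. For each bounded continuous $\Psi$ on $D[0,\infty)$, uniformly in $n\ge2m$,*

$$\mathbb E[\Psi(\tilde U_n);y_n\in I]-w(n)\,\mathbb E\Psi(u^*)\to0.\tag{6.1}$$

*Proof. Part 1.* We first show that, from a state with $y_0\le\varepsilon^2$,

$$\mathbb P(\text{action 1 is rewarded in the first }n\text{ steps})\le n\ell_0+Cy_0/\varepsilon.\tag{6.2}$$

Let $E_j$ be the event that action 1 is not rewarded in the first $j$ steps, and let $\nu_j$ count the rewards of action 2 in those steps. On $E_j$ the sequence has not increased, and $y_j\le\ell_0+y_0(1-c\varepsilon)^{\nu_j}$.

By (A1) at $y=0$ and continuity, from any such state, with probability at least $c$, the next $|Z|$ steps all use action 2 and include a reward. Therefore

$$\mathbb E[y_j;E_j]\le\ell_0+y_0(1-c\varepsilon)^{\lfloor j/|Z|\rfloor}.$$

Summing over $j<n$ proves (6.2). The symmetric bound holds at the other end. In particular, if barrier $i$ is low, a process started in $T_i$ stays there for $2m$ steps with probability $1-o(1)$.

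*Part 2.* Outside the core and $T_0\cup T_1$, we have $\theta(y)(y-\bar y)^2\ge cy_*$. Also $c\le W\le Ce^{C/\varepsilon}$. By (5.1), from any state, the probability of avoiding these three sets for $m$ steps is at most

$$Ce^{C/\varepsilon}(1-cy_*)^m\to0.$$

For $n\ge2m$, apply this from time $n-2m$, and use the strong Markov property at the first entrance. If $T_i$ is entered, then $y_n\in T_i$ with probability $1-o(1)$. If the core is entered, between $m$ and $2m$ steps remain, and Theorem 5(c) applies. This proves both assertions for $n\ge2m$. For $n<2m$, (5.2) gives $w(n)\to1$. Q.E.D.

## VII. ESCAPE TO THE END POINTS AND RETURN

Let

$$\mathcal A^*g=\tfrac12\sigma^2g''+\gamma(ug)'$$

be the formal adjoint of the generator of (3.2). We construct test functions on which $\mathcal P^\circ-\mathrm{Id}$ acts like $\mathcal A^*$. The essential point is that the error carries the factor $\theta(y)$, so the expansion is valid up to the end points.

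By Theorem 1(a), there are smooth vectors $r_1,r_2,r_3$, with $\hat\pi r_j=0$, such that

$$\begin{aligned}
(\hat M-\mathrm{Id})r_1+\hat M_p\hat r&=v\hat r,\\
(\hat M-\mathrm{Id})r_2+\hat M_p\hat r'+\tfrac12p'\hat M_{pp}\hat r&=b\hat r,\\
(\hat M-\mathrm{Id})r_3+\hat M_pr_1+\tfrac12\hat M_{pp}\hat r&=b_2\hat r,
\end{aligned}\tag{7.1}$$

where $b_2=\hat\pi[\hat M_pr_1+\tfrac12\hat M_{pp}\hat r]$. By (3.1), $b_2/\theta$ is smooth. By (4.1), $r_1(\bar y)=\chi(\bar y)$ and $b_2(\bar y)=\sigma^2/2$.

**Theorem 7.** *Let $g$ be smooth, with $|g^{(j)}(u)|\le C\langle u\rangle^{-1-j}$ for $0\le j\le5$. Put*

$$A(y)=L(y)g(u),\qquad a=A\hat r+\varepsilon(A'r_1+Ar_2)+\varepsilon^2A''r_3,\qquad f=e^{V/\varepsilon}a.$$

*Then, componentwise and uniformly in $y\in[0,1]$,*

$$\mathcal P^\circ f-f=\varepsilon\,e^{V/\varepsilon}L\,\omega\,\hat r\,\big[\mathcal A^*g(u)+O(\sqrt\varepsilon\,\langle u\rangle^{-2})\big].\tag{7.2}$$

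*Proof.* Let $\rho=\sqrt\varepsilon\langle u\rangle$. Then $\sqrt\varepsilon\le\rho\le C$, and $\rho$ changes by a bounded factor in one step. The derivatives $A^{(j)}$, $j\le5$, and $a^{(j)}$, $j\le3$, are $O(\langle u\rangle^{-1}\rho^{-j})$. Also

$$e^{[V(y+\varepsilon\Delta)-V(y)]/\varepsilon}=e^{p\Delta}\big(1+\tfrac12\varepsilon p'\Delta^2+O(\varepsilon^2|\Delta|)\big).$$

Expand $a(y+\varepsilon\Delta)$ to second order. Using (3.1) and $\varepsilon\le\rho^2$, we get

$$e^{-V/\varepsilon}(\mathcal P^\circ f-f)=(\hat M-\mathrm{Id})a+\varepsilon\hat M_pa'+\tfrac12\varepsilon p'\hat M_{pp}a+\tfrac12\varepsilon^2\hat M_{pp}a''+O\Big(\frac{\theta\varepsilon^2}{\rho\langle u\rangle}\Big).$$

The matrices $\hat M_p,\hat M_{pp}$ are $O(\theta)$. So in the three terms containing them we may replace $a'$, $a$ and $a''$ by

$$A'\hat r+A\hat r'+\varepsilon A''r_1,\qquad A\hat r,\qquad A''\hat r,$$

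respectively, with an error of the same order as the remainder. By (7.1), the right side becomes

$$\big[\varepsilon(vA'+bA)+\varepsilon^2b_2A''\big]\hat r+O(\theta\varepsilon^{3/2}\langle u\rangle^{-2}).$$

Finally, we have

$$vA'+bA=\gamma\omega L\,(ug)',\qquad \varepsilon A''=Lg''+O(\sqrt\varepsilon\langle u\rangle^{-2}),\qquad b_2=\omega\big(\tfrac12\sigma^2+O(\sqrt\varepsilon|u|)\big).$$

Since $\omega$ is comparable to $\theta$, (7.2) follows. Q.E.D.

Extend $w$ to real times by $w(t)=w(\lfloor t\rfloor)$.

**Theorem 8.** *For $i=0,1$, $\ \sup_n|w_i(n)-(\mathcal K_i*w)(n)|\to0$.*

*Proof.* If barrier $i$ is high, then $w_i=0$ and $\mathcal K_i*w\le\kappa_i/\eta_i\to0$. By the symmetry $y\mapsto1-y$, it remains to treat a low barrier at 0. Write $\ell,\kappa,\eta$ for $\ell_0,\kappa_0,\eta_0$, and put $q=-p(0)>0$. All $o(\cdot)$ terms are uniform in the state and in $n$.

*Part 1. Upper and lower test functions.* Choose smooth functions $g^\pm$ which vanish for $u\ge-1$ and equal $|u|^{-1}\pm u^{-2}$ for $u\le-2$. Then

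$$\mathcal A^*g^\pm=\mp\gamma u^{-2}+O(|u|^{-3})\quad(u\to-\infty),\qquad \int_{-\infty}^\infty\mathcal A^*g^\pm\,du=\gamma .$$

Let $f^\pm$ be the corresponding functions of Theorem 7, divided by

$$\Lambda=\sqrt\varepsilon\,L(0)\,e^{V(0)/\varepsilon}/\bar y.$$

Note that $\kappa=\varepsilon\gamma\varphi(0)/\Lambda$.

The $f^\pm$ vanish for $y\ge\bar y$. For $y<\bar y$ they are $O(\varepsilon^{-1/2}\langle u\rangle^{-1}e^{[V(y)-V(0)]/\varepsilon})$. So they are uniformly bounded, and tend to zero on $I\cup T_1$. Since $\hat r(0)=\mathbf 1$ and $y_*=o(\varepsilon)$,

$$f^\pm=1+o(1),\qquad \partial_yf^\pm=-\frac q\varepsilon(1+o(1))\qquad\text{on }[0,2y_*].\tag{7.3}$$

Fix $K$ so large that $\pm\mathcal A^*g^\pm\le-\gamma/(2u^2)$ for $u\le-K$. Let $\varsigma:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-K,K]$, and equal to 0 outside $[-K-1,K+1]$. Put

$$\psi^\pm=\frac{\varsigma\,\mathcal A^*g^\pm}{\gamma\varphi},\qquad\text{so that}\qquad\int\psi^\pm\varphi\,du=1+O(1/K).\tag{7.4}$$

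For $|u|\le K+1$, the factor $e^{V/\varepsilon}L\omega\hat r$ in (7.2) tends uniformly to $\varphi(0)/\varphi(u)$. For $u\le-K-1$, the bracket in (7.2), multiplied by $\pm1$, is at most $-\gamma/(4u^2)$. For $u\ge0$, we have $\mathcal P^\circ f^\pm=f^\pm=0$. Therefore

$$\pm(\mathcal P^\circ f^\pm-f^\pm)\le\kappa\big[\pm\psi^\pm(u)+o(1)1_I(y)\big]-c\,\varepsilon^{3/2}y\,1\{y\le2y_*\}.\tag{7.5}$$

*Part 2. The barrier.* We add a term which cancels the effect of truncation. If $\ell=0$, put $\zeta=0$. Otherwise let $z$ solve

$$(P(0)-\mathrm{Id})z=\beta_0(0)R_2(0)\mathbf 1-d_2(0)\mathbf 1,$$

and put

$$\zeta(y,x)=q\ell\,\big[\varepsilon^{-1}\log(y/y_*)+z(x)\big]\,1\{y\le y_*\}.$$

Since the barrier is low, $\zeta\to0$ uniformly on $[\ell,1]$. We claim that $\tilde f^\pm=f^\pm+\zeta$ satisfies, on $[y_\ell,y_u]$,

$$\pm\big(\mathcal P\tilde f^\pm-\tilde f^\pm+\eta1_{T_0}\big)\le\kappa\big[\pm\psi^\pm(u)+o(1)1_I(y)\big]+o(\ell).\tag{7.6}$$

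The upper barrier plays no role, because $\tilde f^\pm$ vanishes near it. If $\ell=0$, (7.6) follows from (7.5). For $\ell>0$ there are three ranges.

If $y>2y_*$, the lower barrier is inactive and $\zeta$ vanishes before and after the step. So (7.5) gives the claim.

If $y_*^2\le y\le2y_*$, the lower barrier is still inactive. The terms involving $\zeta$ and $\eta$ are $O(\ell\varepsilon^{-2})$, and are absorbed by the last term of (7.5).

Finally, let $\ell\le y<y_*^2$. Truncation moves the new point within $[(1-C\varepsilon)\ell,\ell]$. On that interval, by (7.3),

$$\partial_y\tilde f^\pm=-\frac q\varepsilon(1+o(1))+\frac{q\ell}{\varepsilon y}=o(1/\varepsilon).$$

Hence $\mathcal P\tilde f^\pm=\mathcal P^\circ\tilde f^\pm+o(\ell)$. A reward for action 1 has probability at most $y$ and takes the process out of $T_0$. It contributes $O(\ell\varepsilon^{-1}y\log(1/y))=o(\ell)$ to $\mathcal P^\circ\zeta-\zeta$. A reward for action 2 changes $\varepsilon^{-1}\log y$ by $-\beta_0(0)+o(1)$. Thus

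$$\mathcal P^\circ\zeta-\zeta=q\ell\big[(P(0)-\mathrm{Id})z-\beta_0(0)R_2(0)\mathbf 1\big]+o(\ell)=-\eta\mathbf 1+o(\ell).$$

Together with (7.5), this proves (7.6).

*Part 3. Summation.* Let $x_n^\pm=\mathbb E\tilde f^\pm(y_n,X_n)$. By Theorem 6 and Part 1, $x_n^\pm=w_0(n)+o(1)$ and $x_0^\pm=o(1)$. Taking expectations in (7.6) gives

$$\pm(x^\pm_{n+1}-e^{-\eta}x_n^\pm)\le\kappa\big[\pm\mathbb E\psi^\pm(U_n)+o(1)w(n)\big]+o(\ell).$$

Define

$$\Gamma_n=\kappa\sum_{j<n}e^{-\eta(n-1-j)}w(j),\qquad \Gamma_n(\psi)=\kappa\sum_{j<n}e^{-\eta(n-1-j)}\,\mathbb E\psi(U_j).$$

Since $\eta$ is a fixed multiple of $\ell$, iteration yields

$$\pm w_0(n)\le\pm\Gamma_n(\psi^\pm)+o(1)\Gamma_n+o(1).\tag{7.7}$$

*Part 4. Averaging.* We show that, for continuous $\psi$ with compact support and $\bar\psi=\int\psi\varphi\,du$,

$$|\Gamma_n(\psi)-\bar\psi\,\Gamma_n|\le o(1)\Gamma_n+C\kappa m.\tag{7.8}$$

The error must be relative, because $w(j)$ may be very small over a very long time. Let $D_j=\psi(U_j)-\bar\psi1_I(y_j)$. This vanishes unless $y_j\in I$. By Theorem 5(c), given any state with $y_j\in I$, the conditional mean of $D_{j+m}$ is $o(1)$, and $y_{j+m}\in I$ with probability $1-o(1)$. Hence

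$$|\mathbb ED_{j+m}|\le o(1)w(j)+C\,\mathbb P(y_j\notin I,\ y_{j+m}\in I)\le o(1)w(j)+C\,[w(j+m)-w(j)].$$

Multiply by $\kappa e^{-\eta(n-1-j-m)}$ and sum over $0\le j<n-m$. The first term gives $o(1)\Gamma_n$, since $\eta m\to0$. The weights increase with $j$ and are at most $\kappa$, so the differences contribute at most $C\kappa m$. The omitted terms $D_0,\dots,D_{m-1}$ also contribute at most $C\kappa m$. This proves (7.8).

Now $\kappa m\to0$. So (7.4), (7.7) and (7.8) give

$$|w_0(n)-\Gamma_n|\le\big(O(1/K)+o(1)\big)\Gamma_n+o(1).$$

For large $K$ this shows that $\Gamma_n$ is uniformly bounded. Let $\varepsilon\to0$ and then $K\to\infty$. Since $\Gamma_n=(1+O(\eta))(\mathcal K_0*w)(n)$, the theorem follows. Q.E.D.

## VIII. THE LIMIT THEOREM

We return to arbitrary barriers satisfying (A3).

**Theorem 9.** *Assume (A1)–(A3), and let $\Pi$ be the law of the three-state chain with rates (4.3). As $\varepsilon\to0$,*

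$$\sup_{n\ge0}\Big\{\big|\mathbb P(y_n\le\varepsilon^2)-\Pi_0(n)\big|+\big|\mathbb P(y_n\in I)-\Pi_*(n)\big|+\big|\mathbb P(y_n\ge1-\varepsilon^2)-\Pi_1(n)\big|\Big\}\to0.\tag{8.1}$$

*If $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, then, for every bounded continuous $\Psi$ on $D[0,\infty)$,*

$$\mathbb E\big[\Psi(\tilde U_{n_\varepsilon});\,y_{n_\varepsilon}\in I\big]-\Pi_*(n_\varepsilon)\,\mathbb E\Psi(u^*)\to0.\tag{8.2}$$

*Proof.* Pass to a subsequence as in Section VI. By Theorems 6 and 8, $w+\mathcal K*w\to1$ uniformly at integer times. Since $|(\mathcal K_i*w)'|\le\kappa_i$, the convergence is uniform on $[0,\infty)$. Theorems 3(a) and 8 now give $w-\Pi_*\to0$ and $w_i-\Pi_i\to0$, uniformly in $n$. By Theorem 6, replacing $y_*$ by $\varepsilon^2$ changes $w_i$ by $o(1)$. This proves (8.1).

For (8.2), use (8.1) together with Theorem 5(c) when $n_\varepsilon<2m$, and with (6.1) when $n_\varepsilon\ge2m$. Q.E.D.

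**Theorem 10.** *Assume (A1)–(A3), with the convention $1/0=\infty$.*

*(a) Let $\varepsilon(n_\varepsilon-N_\varepsilon)$ be bounded below. Then $\{\tilde U_{n_\varepsilon}\}$ is tight in $D[0,\infty)$ as $\varepsilon\to0$ if and only if*

$$\kappa_i\min(n_\varepsilon,1/\ell_i)\to0,\qquad i=0,1.\tag{8.3}$$

*In that case every weak limit solves (3.2), with initial value independent of $B$. If also $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, the limit is $u^*$.*

*(b) Let $y_0\neq\bar y$ be fixed, with $\limsup y_\ell<y_0<\liminf y_u$. For any sequence $n_\varepsilon$, we have $\tilde U_{n_\varepsilon}\Rightarrow u^*$ if and only if (8.3) holds and*

$$\varepsilon n_\varepsilon-\frac1{2\gamma}\log\frac1\varepsilon\to\infty.$$

*Proof.* Each $\eta_i$ is a fixed positive multiple of $\ell_i$. So Theorem 3(b) shows that (8.3) is equivalent to $\Pi_*(n_\varepsilon)\to1$. Tightness implies $\mathbb P(y_{n_\varepsilon}\in I)\to1$, and hence (8.3), by (8.1).

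Conversely, assume (8.3). Then $\{U_{n_\varepsilon}\}$ is tight, by Theorem 5(a) when $n_\varepsilon\le\varepsilon^{-2}$ and by (8.2) otherwise. Theorem 5(b) and the Markov property give tightness of the processes and identify their limits. The stationarity assertion follows from (8.2). This proves (a). Part (b) follows from (a) and the converse in Theorem 5. Q.E.D.

**The critical barrier height.** By Theorem 10(a), the conclusions of [1, Theorem 5] hold for all $n_\varepsilon\ge N_\varepsilon$ exactly when

$$\frac{\ell_i}{\sqrt\varepsilon\,e^{-V(i)/\varepsilon}}\to\infty,\qquad i=0,1.$$

For positive barriers of any height, we may let $n\to\infty$ first in (8.1). The long-run probability of the Gaussian regime is then

$$\Big(1+\frac{\kappa_0}{\eta_0}+\frac{\kappa_1}{\eta_1}\Big)^{-1}+o(1).$$

**The untruncated algorithm.** Let $\ell_0=\ell_1=0$, and let $\tau_\varepsilon$ be the first time that $y_n$ is within $\varepsilon^2$ of an end point. By (6.2), with probability $1-O(\varepsilon)$ the neglected action is never rewarded after $\tau_\varepsilon$. Here $\Pi_*(n)=e^{-(\kappa_0+\kappa_1)n}$, so (8.1) gives

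$$\sup_{n\ge0}\big|\mathbb P(\tau_\varepsilon>n)-e^{-(\kappa_0+\kappa_1)n}\big|\to0.$$

The end point reached is $i$ with probability $\kappa_i/(\kappa_0+\kappa_1)+o(1)$. Thus, after the transient, the Gauss–Markov limit holds without any truncation exactly when $n_\varepsilon=o\big(\varepsilon^{-1/2}e^{\min(V(0),V(1))/\varepsilon}\big)$.

**Remark.** No rate of convergence is claimed in (8.1) or (8.2). The proofs use the fact that $y$ is scalar, and they do not cover more than two actions or several interior equilibria.
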